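\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\inte}{\operatorname{int}}

\title{A short convergence proof for the proximal point algorithm with generalized proximal distances for BEPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bento, Cruz Neto, Lopes, Soares and Soubeyran showed that a proximal point method with generalized proximal distances converges to a solution of a monotone bilevel equilibrium problem. We give a short proof in which one inequality yields both the existence of the iterates and their convergence. Existence needs only the KKM lemma, and convergence needs no auxiliary result on sequences or proximal distances. The coercivity hypothesis and two axioms on the distance are not used. The geometric hypothesis is replaced by a weaker one, under which the upper-level bifunction need not be monotone.
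\end{abstract}

\section{Introduction}

In a hierarchical organization, a leader reallocates tasks among followers from one period to the next, and every change has a cost. Does the allocation settle down? Bento et al. in~\cite{B} modelled this process by a proximal point method and showed that it ends in an equilibrium of the leader which the followers prefer to the other such equilibria.

In mathematical terms, let $K\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $f,h:K\times K\to\mathbb{R}$. For a bifunction $\psi$ and a set $M\subset K$, write $S(\psi,M)=\{x\in M:\psi(x,y)\geq0\ \ \forall y\in M\}$. The bilevel equilibrium problem is
\begin{equation}\label{BEP}
\mathbf{(BEP)}\qquad \mbox{find }\ \bar x\in Z:=S(h,C),\quad\mbox{where }\ C:=S(f,K).
\end{equation}

Moudafi in~\cite{M} treated \eqref{BEP} by a Euclidean proximal method, under an assumption on the iterates themselves. Chbani and Riahi in~\cite{CR} used instead a geometric condition of the type considered by Attouch et al. in~\cite{ACP}. The main theorem of~\cite{B}, Theorem~5.2 there, gives convergence of the whole sequence under such a condition for the proximal distances of Auslender and Teboulle~\cite{AT} and Burachik and Dutta~\cite{BD}. Its proof passes through five intermediate statements (Lemmas 4.1, 5.2, 5.3 and Theorems 4.1, 5.1). It also imports an existence theorem under coercivity~\cite{IKS}, a proposition on proximal distances~\cite{BD}, a lemma of Polyak on real sequences, and a quasi-Fej\'er convergence theorem~\cite{IST}. Later, Balhag et al. in~\cite{BMT} analysed an inertial method in Hilbert spaces along similar lines, using the lemmas of Minty and Opial.

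We prove the theorem of~\cite{B} directly from the three-point inequality~\eqref{key}. Applied before the next iterate is known, this inequality provides the compactness that makes the iterate exist, so no separate study of coercivity is needed. Summed along the iterates, it provides one cluster point that solves \eqref{BEP}, and then confines the tail of the sequence near that point. The only error term is a dual gap of the penalized bifunction. Conjugates and subgradients serve only to check that the hypothesis of~\cite{B} makes this gap summable.

The ingredients have precedents. Summability of the gap is a discrete counterpart, imposed only at solutions, of the Br\'ezis--Haraux condition of Attouch, Cabot and Czarnecki~\cite{ACC}. Operator versions of Lemma~\ref{lem:gap} appear in~\cite[Section 2.3]{ACC} and in Bo\c{t} et al.~\cite[Lemma 2.1]{BCCH}. The KKM approach to equilibria is classical~\cite{F,BNS}, and Burachik and Iusem in~\cite{BI} used finiteness of a gap function to obtain proximal iterates. We identify the cluster point essentially as in~\cite[Lemma 5.3]{B}, and restarting an estimate near a cluster point is the idea behind quasi-Fej\'er convergence~\cite{IST}. Our contribution is the reduction of the whole theorem to one estimate, under fewer hypotheses.

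The paper is organized as follows. Sections 2 and 3 contain the assumptions on the distance and on the bifunctions. Section 4 gives the basic inequality and solves the regularized problem. In Section 5 we prove convergence and compare our hypotheses with those of~\cite{B}.

\section{Costs of change and generalized proximal distances}

The cost of changing an allocation is modelled by a proximal distance $d$, together with an induced distance $D$. We list only the properties that will be used. Throughout, $S\subset\mathbb{R}^n$ is closed and convex and, as in~\cite{B}, $K\subset\inte S$.

\begin{definition}\label{def}
Two functions $d,D:\inte S\times\inte S\to\mathbb{R}_+$ form a proximal pair if each $d(\cdot,y)$ is $C^1$, with gradient $\nabla_1d(\cdot,y)$, and there is $\gamma>0$ such that, for all $x,y,z\in\inte S$:
\begin{description}
\item[(H1)] $D(x,\cdot)$ is continuous;
\item[(H2)] $D(x,x)=0$;
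\item[(H3)] the sublevel sets of $D(x,\cdot)$ are bounded;
\item[(H4)] $\langle z-x,\nabla_1d(x,y)\rangle\leq D(z,y)-D(z,x)-\gamma D(x,y)$;
\item[(H7)] $\liminf_k D(u^k,v^k)>0$ whenever $\{u^k\},\{v^k\}\subset\inte S$ converge to different limits.
\end{description}
\end{definition}

We fix such a pair. The labels are those of~\cite[Definition 2.2]{B}, whose further axioms {\bf H5} and {\bf H6} are not needed. In particular, every pair admitted there is admitted here.

\section{Assumptions on the equilibrium bifunctions}

The usual conditions on $\psi:K\times K\to\mathbb{R}$ are that, for all $x,y\in K$:
\begin{description}
\item[$(L1)$] $\psi(x,x)=0$;
\item[$(L2)$] $\psi(\cdot,y)$ is upper semicontinuous;
\item[$(L3)$] $\psi(x,\cdot)$ is convex and lower semicontinuous;
\item[$(L4)$] $\psi(x,y)+\psi(y,x)\leq0$.
\end{description}
From now on, $f$ satisfies $(L1)$--$(L4)$, $h$ satisfies $(L1)$--$(L3)$, and $Z\neq\emptyset$. We fix positive parameters with $\varepsilon_k\to\infty$ and $\lambda_k\geq\theta>0$, and set
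\[
g_k:=\varepsilon_kf+h,\qquad a_k(z):=\lambda_k\sup_{x\in K}g_k(x,z)\in[0,\infty].
\]
Thus $a_k(z)/\lambda_k$ is the dual gap of $g_k$ at $z$. We work with the hypothesis
\[
(\mathcal G):\qquad \sum_{k=1}^\infty a_k(z)<\infty\quad\mbox{for every }z\in Z.
\]

In~\cite{B}, $h$ also satisfies $(L4)$, and a geometric hypothesis is made. To state it, extend $f_z=f(z,\cdot)$ and $h_z=h(z,\cdot)$ by $+\infty$ outside $K$. Let $f_z^*$ be the conjugate of $f_z$, and let $\mathcal N_C$ and $\sigma_C$ be the normal cone and the support function of $C$.
\begin{description}
\item[$(\mathcal H)$:] For every $z\in Z$ there is $p\in\mathcal N_C(z)$ with $-p\in\partial h_z(z)$ such that
\[
\sum_{k=1}^\infty\lambda_k\varepsilon_kb_k<\infty,\qquad\mbox{where }\ b_k:=f_z^*(q^k)-\sigma_C(q^k),\quad q^k:=\frac{2p}{\varepsilon_k}.
\]
\end{description}
This is the form in which the hypothesis is used in~\cite[Theorem 5.1]{B}. The existence of a solution and of the multiplier $p$ is implicit there. Section~\ref{sec:hyp} shows that neither can simply be omitted.

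\begin{lemma}\label{lem:gap}
If $h$ satisfies $(L4)$, then $(\mathcal H)$ implies $(\mathcal G)$.
\end{lemma}
\begin{proof}
Take $z\in Z$ and $p$ as in $(\mathcal H)$, so that $\sigma_C(q^k)=\langle q^k,z\rangle$. For $x\in K$, monotonicity and the definitions of subgradient and conjugate give
\[
h(x,z)\leq-h(z,x)\leq\frac{\varepsilon_k}{2}\langle q^k,x-z\rangle\leq\frac{\varepsilon_k}{2}\,[\,b_k+f(z,x)\,].
\]
Adding $\varepsilon_kf(x,z)\leq-\varepsilon_kf(z,x)$, we get
\begin{equation}\label{gap}
g_k(x,z)\leq\frac{\varepsilon_k}{2}\,[\,b_k-f(z,x)\,].
\end{equation}
Since $f(z,x)\geq0$, it follows that $a_k(z)\leq\lambda_k\varepsilon_kb_k/2$.
\end{proof}

The only outside result needed for the main theorem is the KKM lemma, in the form given by Fan in~\cite[Lemma 1]{F}.

\begin{theorem}\label{kkm}
Let $F(y)$, $y\in K$, be closed subsets of $\mathbb{R}^n$, at least one of them compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iF(y_i)$ for every finite subset $\{y_1,\dots,y_m\}$ of $K$, then $\bigcap_{y\in K}F(y)\neq\emptyset$.
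\end{theorem}

\section{Regularization by a generalized proximal distance}

Given $x^k\in K$, the regularized bifunction is
\[
f_k(x,y):=g_k(x,y)+\frac1{\lambda_k}\langle\nabla_1d(x,x^k),y-x\rangle,\qquad x,y\in K.
\]
Bounding the inner product by {\bf H4}, we obtain the basic inequality:
\begin{equation}\label{key}
f_k(x,y)\geq0\quad\Longrightarrow\quad D(y,x)+\gamma D(x,x^k)\leq D(y,x^k)+\lambda_kg_k(x,y).
\end{equation}

\begin{theorem}\label{exist}
If $a_k(z)<\infty$ for some $z\in K$, then $S(f_k,K)\neq\emptyset$.
\end{theorem}
\begin{proof}
The set $S(f_k,K)$ is the intersection of the sets $F(y)=\{x\in K:f_k(x,y)\geq0\}$, $y\in K$, which are closed because $f_k(\cdot,y)$ is upper semicontinuous. If $x=\sum_it_iy_i$ is a convex combination of points of $K$, then $0=f_k(x,x)\leq\sum_it_if_k(x,y_i)$, so $x$ lies in some $F(y_i)$. By \eqref{key}, every $x\in F(z)$ satisfies $D(z,x)\leq D(z,x^k)+a_k(z)$, so $F(z)$ is compact by {\bf H3}. Now apply Theorem~\ref{kkm}.
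\end{proof}

{\it Remark 4.1.} Uniqueness plays no role below. It holds when, as in~\cite{B}, $h$ is monotone and $\nabla_1d(\cdot,x^k)$ is strictly monotone, since any $u,v\in S(f_k,K)$ then satisfy
\[
0\leq f_k(u,v)+f_k(v,u)\leq-\lambda_k^{-1}\langle\nabla_1d(u,x^k)-\nabla_1d(v,x^k),u-v\rangle .
\]

\section{The regularization method for bilevel equilibrium problems}

\subsection{The proximal point algorithm}

\begin{alg}\label{alg}\ \\
{\sc Initialization.} Take any $x^1\in K$.\\
{\sc Iterative step.} For $k\geq1$, take any $x^{k+1}\in S(f_k,K)$.
\end{alg}

{\it Remark 5.1.}
\begin{itemize}
\item[(a)] One may stop if $x^{k+1}=x^k\in C$. Indeed, \eqref{key} then gives $g_k(x^k,y)\geq0$ for all $y\in K$. For $y\in C$ we have $f(x^k,y)\leq-f(y,x^k)\leq0$, hence $h(x^k,y)\geq0$, and so $x^k\in Z$.
\item[(b)] The algorithm of~\cite{B} has an extra step $k=0$, which the series in $(\mathcal H)$ does not cover. This does not affect convergence, since our $x^1$ is arbitrary. The coercivity condition {\bf L6} assumed there gives, by monotonicity, $f_0(x,x^0)<0$ for large $\|x\|$. So $F(x^0)$ is compact, and the proof of Theorem~\ref{exist} covers that step too.
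\end{itemize}

\subsection{Convergence to a bilevel equilibrium}

The second alternative in the next statement is the main theorem of~\cite{B}.

\begin{theorem}\label{main}
Assume $(\mathcal G)$, or assume that $h$ satisfies $(L4)$ and $(\mathcal H)$ holds. Then Algorithm~\ref{alg} is well defined, and every sequence it generates converges to a solution of \eqref{BEP}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gap}, $(\mathcal G)$ holds in both cases, and the iterates exist by Theorem~\ref{exist}. Let $z\in Z$ and $1\leq m<N$. Summing \eqref{key} with $x=x^{k+1}$ and $y=z$ gives
\begin{equation}\label{sum}
D(z,x^N)+\gamma\sum_{k=m}^{N-1}D(x^{k+1},x^k)\leq D(z,x^m)+\sum_{k=m}^\infty a_k(z).
\end{equation}
With $m=1$, this shows that $D(x^{k+1},x^k)\to0$ and, by {\bf H3}, that $\{x^k\}$ is bounded. Choose an infinite set $J$ of indices along which both $x^k$ and $x^{k+1}$ converge. By {\bf H7}, they have the same limit $\bar x\in K$.

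For each $y\in K$, inequality \eqref{key}, {\bf H1} and $\lambda_k\geq\theta$ give
\begin{equation}\label{lim}
\varepsilon_kf(x^{k+1},y)+h(x^{k+1},y)\geq\frac{D(y,x^{k+1})-D(y,x^k)}{\lambda_k}\longrightarrow0\qquad(k\in J).
\end{equation}
If $f(\bar x,y)<0$, the left side would tend to $-\infty$ along $J$, by $(L2)$ for $f$ and $h$ and because $\varepsilon_k\to\infty$. Hence $\bar x\in C$. If $y\in C$, then $f(x^{k+1},y)\leq-f(y,x^{k+1})\leq0$, so \eqref{lim} and $(L2)$ give $h(\bar x,y)\geq0$. Hence $\bar x\in Z$.

We may therefore take $z=\bar x$ in \eqref{sum}. As $m\to\infty$ in $J$, the right side tends to $0$ by {\bf H1}, {\bf H2} and $(\mathcal G)$. Thus $D(\bar x,x^N)\to0$ as $N\to\infty$. By {\bf H7}, the bounded sequence $\{x^N\}$ has no cluster point other than $\bar x$, so it converges to $\bar x$.
\end{proof}

{\it Remark 5.2.} The intermediate conclusions of~\cite[Theorem 5.1(ii)]{B} are recovered as well. Items (a)--(c) there follow from $x^k\to\bar x$, {\bf H1} and \eqref{sum}. Item (d) states that $\sum_k\lambda_k\varepsilon_kf(z,x^{k+1})<\infty$ for $z\in Z$. It follows by inserting \eqref{gap} into \eqref{key} before summing.

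\subsection{The scope of the hypotheses}\label{sec:hyp}

The following observations are not part of the proof. They show that our reading of the hypotheses of~\cite{B} loses nothing, and that $(\mathcal G)$ covers more.

\begin{itemize}
\item[a)] \emph{Solvability.} The conclusion itself requires $Z\neq\emptyset$. This does not follow from the other assumptions, as $K=\mathbb{R}$, $f=0$, $h(x,y)=y-x$ shows.

\item[b)] \emph{The vectors $q^k$.} The displayed hypothesis in~\cite{B} says only that the $q^k$ lie in the range of $\mathcal N_C$. Requiring summability for all such sequences implies our $(\mathcal H)$. Indeed, $C$ is closed and convex by Minty's lemma~\cite{BO}. If $x\in K\setminus C$ has projection $u$ on $C$ and $q=x-u$, then
\[
f_z^*(tq)-\sigma_C(tq)\geq t\|q\|^2-f(z,x)\to\infty\qquad(t\to\infty),
\]
so the series diverges for suitable $q^k=t_kq$. This reading therefore forces $C=K$, and then $(\mathcal H)$ holds with $p=0$.

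\item[c)] \emph{The multiplier.} If $p$ is not assumed to exist, convergence of the series in $(\mathcal H)$ for all $z\in C$ and all $p\in\mathbb{R}^n$ is not enough. Put $v^j=((-1)^j,j^{-2})$, and let $Q\subset\mathbb{R}^3$ be the convex hull of the compact set
\[
\{(\pm1,0,0)\}\cup\{(v^j,-2/j):j\geq1\}.
\]
Let $K$ be the projection of $Q$ on the first two coordinates. The function $\varphi(x)=\min\{r:(x,r)\in Q\}$ is convex and lower semicontinuous on $K$. Take
\[
f(x,y)=y_2-x_2,\qquad h(x,y)=\varphi(y)-\varphi(x),\qquad\varepsilon_k=k,
\]
and $d(x,y)=D(x,y)=\frac12\|x-y\|^2$. Both bifunctions satisfy $(L1)$--$(L4)$, and $Z=C=[-1,1]\times\{0\}$. For $z\in C$, the function $f_z^*$ is finite, and $f_z^*(q)=|q_1|=\sigma_C(q)$ when $q_2\leq1$. So each series has finitely many nonzero terms, whatever the $\lambda_k$ are.

Since $k/j^2-2/j=k(1/j-1/k)^2-1/k$, the point $v^k$ is the only minimizer of $kx_2+\varphi(x)$ on $K$. By compactness, there is $\eta_k>0$ such that $g_k(x,v^k)\leq-\eta_k$ whenever $x\in K$ and $\|x-v^k\|\geq1/2$. On the other hand, \eqref{key} gives $\lambda_kg_k(x^{k+1},v^k)\geq-D(v^k,x^k)\geq-5/2$. With $\lambda_k=\max\{1,3/\eta_k\}$ we get $\|x^{k+1}-v^k\|<1/2$ for all $k$, so $\{x^k\}$ diverges.

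\item[d)] \emph{$(\mathcal G)$ is strictly weaker than $(\mathcal H)$, even for monotone $h$.} Take $K=[0,1]$, $f(x,y)=y-x$ and $h(x,y)=\sqrt x-\sqrt y$. Then $Z=\{0\}$ and $\partial h_0(0)=\emptyset$, so $(\mathcal H)$ fails. However, $a_k(0)\leq\lambda_k/(4\varepsilon_k)$, so Theorem~\ref{main} applies whenever $\sum_k\lambda_k/\varepsilon_k<\infty$.
\end{itemize}

In the organizational model, $a_k(z)/\lambda_k$ is the largest loss that the organization can incur in period $k$ by moving to the hierarchical equilibrium $z$. Theorem~\ref{main} says that the allocation of tasks settles down when these losses, weighted by $\lambda_k$, have a finite sum for each such $z$.

\begin{thebibliography}{99}

\bibitem{ACC} Attouch, H., Cabot, A., Czarnecki, M.-O.: Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. arXiv:1601.00767 (2016).

\bibitem{ACP} Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Prox-penalization and splitting methods for constrained variational problems. SIAM J. Optim. 21, 149--173 (2011).

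\bibitem{AT} Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 16, 697--725 (2006).

\bibitem{BMT} Balhag, A., Mazgouri, Z., Th\'era, M.: Weak and strong convergence of an inertial proximal method for solving bilevel monotone equilibrium problems. arXiv:2210.10714 (2022).

\bibitem{B} Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Soares Jr, P.A., Soubeyran, A.: A proximal point algorithm with generalized proximal distances to BEPs. arXiv:1407.1939 (2014). Statement numbers refer to this version. Journal version: Generalized proximal distances for bilevel equilibrium problems. SIAM J. Optim. 26 (2016), doi:10.1137/140975589.

\bibitem{BO} Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123--145 (1994).

\bibitem{BCCH} Bo\c{t}, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.

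\bibitem{BNS} Br\'ezis, H., Nirenberg, L., Stampacchia, G.: A remark on Ky Fan's minimax principle. Boll. Un. Mat. Ital. 6, 293--300 (1972).

\bibitem{BD} Burachik, R., Dutta, J.: Inexact proximal point methods for variational inequality problems. SIAM J. Optim. 20, 2653--2678 (2010).

\bibitem{BI} Burachik, R.S., Iusem, A.N.: A generalized proximal point algorithm for the variational inequality problem in a Hilbert space. SIAM J. Optim. 8, 197--216 (1998).

\bibitem{CR} Chbani, Z., Riahi, H.: Weak and strong convergence of prox-penalization and splitting algorithms for bilevel equilibrium problems. Numer. Algebra Control Optim. 3, 353--366 (2013).

\bibitem{F} Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. 142, 305--310 (1961).

\bibitem{IKS} Iusem, A.N., Kassay, G., Sosa, W.: On certain conditions for the existence of solutions of equilibrium problems. Math. Program. 116, 259--273 (2009).

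\bibitem{IST} Iusem, A.N., Svaiter, B.F., Teboulle, M.: Entropy-like proximal methods in convex programming. Math. Oper. Res. 19, 790--814 (1994).

\bibitem{M} Moudafi, A.: Proximal methods for a class of bilevel monotone equilibrium problems. J. Global Optim. 47, 287--292 (2010).

\end{thebibliography}
\end{document}
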